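# A short convergence proof for adaptive Mann iterations in p-smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Kazimierski's adaptive Mann iteration converges strongly for every strongly pseudocontractive self-map of a p-smooth Banach space that has a fixed point and is bounded on bounded sets. We prove this in a few lines, without case distinctions, by expressing the error bound of the algorithm through the length of the current step. The proof admits any positive initial value of that bound and carries over to the iteration on convex subsets.*

**Key words:** *adaptive step sizes, Mann iterations, strongly pseudocontractive mappings, strongly accretive mappings, p-smooth Banach spaces*

**AMS subject classifications:** Primary 47J25; Secondary 47H06, 47H10

## 1. Introduction

Let $S$ be a strongly accretive operator on a Banach space $X$. The solutions of $Sx=f$ are the fixed points of the strongly pseudocontractive map $Tx=f+x-Sx$, and a standard way to approximate them is the iteration of Mann [5],

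$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n. \tag{1}$$

This note concerns a rule for choosing $\alpha_n$ which needs no continuity of $T$.

In Hilbert spaces such rules have a long history. Bruck [1] solved $f\in x+Ax$ for locally bounded monotone $A$ by comparing the error with a scalar sequence that obeys a similar recursion. Dunn [2] let the step sizes depend on the earlier iterates, and obtained the rate $O(n^{-1/2})$ for operators of monotone type that are bounded on bounded sets. Williamson [6] gave a scheme with computable, decreasing error estimates.

For $p$-smooth Banach spaces, Kazimierski [3] computes $\alpha_n$ from the residual $\|x_n-Tx_n\|$ and a running upper bound $R_n$ for $\|x_n-x^*\|^p$, where $x^*$ is the fixed point. His main result [3, Theorem 3.2] asserts strong convergence whenever $x^*$ exists and $T$ is bounded on bounded sets. The sequel [4] studies how the method adapts to further properties of $T$. We have seen only the abstract of [4], and the proof in [3] is the only earlier proof known to us.

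That proof starts from a standard one-step estimate and has two further stages. First, the bound $R_{n+1}$ is justified by separate estimates for errors above and below a threshold $\beta_nR_n$, which are then balanced. Second, $R_n-R_{n+1}\to0$ is turned into $R_n\to0$ by two nested alternatives, which involve the limiting behaviour of the implicitly defined numbers $\beta_n$.

We keep the one-step estimate and the use of $R_n$ as a decreasing majorant. Both further stages are replaced by one observation: the two parts $\beta_nR_n$ and $(1-\beta_n)R_n$ of $R_n$ are explicit monomials in the residual and the step length. The second part shows that $R_n$ satisfies with equality a linear recursion which the error satisfies as an inequality, and that the step lengths tend to zero. The sum of the two parts then shows that $R_n\to0$. No cases arise, and the limiting behaviour of $(\beta_n)$ plays no role. Moreover, the requirement $R_0\ge\|x_0-x^*\|^p$ of [3] can be dropped.

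Section 2 fixes the definitions. Section 3 contains the proof, and Section 4 applies the same argument to the variant for convex subsets.

## 2. Preliminaries

Throughout, $p>1$ and $X$ is a real Banach space with dual $X^*$. (For a complex space, take real parts of all pairings.) The duality mapping is

$$J_p(x)=\{j\in X^*:\ \langle x,j\rangle=\|x\|^p,\ \|j\|=\|x\|^{p-1}\}.$$

**Definition 2.1.** *The space $X$ is* $p$-smooth with constant $G>0$ *if*

$$\|x-y\|^p\le\|x\|^p-p\langle y,j\rangle+G\|y\|^p\qquad\text{for all } x,y\in X,\ j\in J_p(x).$$

This is the definition used in [3], where $G$ is written $G_p$. In such a space $J_p$ is single-valued. See [7] for the connection with the modulus of smoothness.

**Definition 2.2.** *Let $C\subset X$ and $k>0$. A map $S:C\to X$ is* strongly accretive with constant $k$ *if any $x,y\in C$ admit some $j\in J_2(x-y)$ with*

$$\langle Sx-Sy,j\rangle\ge k\|x-y\|^2.$$

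*A map $T:C\to C$ is* strongly pseudocontractive with constant $k$ *if $I-T$ is strongly accretive with constant $k$.*

**Remark 2.3.** Let $T$ be as in Definition 2.2, let $Tx^*=x^*$, and let $x\in C\setminus\{x^*\}$. Multiplication by $\|x-x^*\|^{p-2}$ maps $J_2(x-x^*)$ into $J_p(x-x^*)$. Hence

$$\langle x-Tx,j\rangle\ge k\|x-x^*\|^p\qquad\text{for some } j\in J_p(x-x^*). \tag{2}$$

Since $\|j\|=\|x-x^*\|^{p-1}$, it follows that

$$k\|x-x^*\|\le\|x-Tx\|. \tag{3}$$

Both statements are trivial for $x=x^*$. By (3), $T$ has no other fixed point.

## 3. Convergence on the whole space

Let $X$ be $p$-smooth with constant $G$, and let $T$ be strongly pseudocontractive with constant $k$ and fixed point $x^*$. For an iteration (1) with $\alpha_n\ge0$ we write

$$e_n=\|x_n-x^*\|^p,\qquad r_n=\|x_n-Tx_n\|,\qquad s_n=\|x_{n+1}-x_n\|=\alpha_nr_n.$$

Apply Definition 2.1 with $x=x_n-x^*$ and $y=\alpha_n(x_n-Tx_n)$, and use (2). This gives the one-step estimate (cf. [3, (5)])

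$$e_{n+1}\le(1-pk\alpha_n)e_n+Gs_n^p. \tag{4}$$

The following is Algorithm 3.1 of [3], except that $R_0$ is free.

**Algorithm 3.1.**

$(S_0)$ *Start at $n=0$ with any $x_0\in X$ and any $R_0>0$.*

$(S_1)$ *If $r_n=0$, stop. Otherwise let $\beta_n$ be the positive root of*

$$pk\left(\frac{kR_n}{Gr_n^p}\right)^{\frac1{p-1}}\beta_n^{\frac p{p-1}}=1-\beta_n. \tag{5}$$

$(S_2)$ *Put*

$$\alpha_n=\frac{1-\beta_n}{pk\beta_n},\qquad R_{n+1}=\Big(\beta_n+\frac{1-\beta_n}{p}\Big)R_n.$$

$(S_3)$ *Compute $x_{n+1}$ from (1), increase $n$ by one and return to $(S_1)$.*

If $R_n>0$, the left side of (5) increases continuously from $0$ as a function of $\beta_n$, while the right side decreases and vanishes at $1$. So the positive root is unique and lies in $(0,1)$, and both $\alpha_n$ and $R_{n+1}$ are positive. If the algorithm stops, it has reached $x^*$, and we regard the sequence as constant from then on. (In [3] the value $R_0=0$ is possible only for $x_0=x^*$, where the algorithm stops at once.)

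**Theorem 3.2.** *Let $X$ be $p$-smooth with constant $G$. Let $T:X\to X$ be strongly pseudocontractive with constant $k$ and bounded on bounded sets, and let $T$ have a fixed point $x^*$. Then for all $x_0\in X$ and $R_0>0$ the iterates of Algorithm 3.1 converge in norm to $x^*$.*

**Proof.** We may assume that the algorithm does not stop. Dividing (5) by $pk\beta_n$ and raising to the power $p-1$ gives $\alpha_n^{p-1}=k\beta_nR_n/(Gr_n^p)$. Since $s_n=\alpha_nr_n$ and $1-\beta_n=pk\alpha_n\beta_n$, we obtain

$$\beta_nR_n=\frac Gk\,r_ns_n^{p-1}\qquad\text{and}\qquad(1-\beta_n)R_n=pG\,s_n^p. \tag{6}$$

By the second identity, the update in $(S_2)$ reads

$$R_{n+1}=\beta_nR_n+Gs_n^p=R_n-(p-1)Gs_n^p. \tag{7}$$

Thus the positive sequence $(R_n)$ decreases and converges, and $s_n\to0$.

As $1-pk\alpha_n\le1-pk\alpha_n\beta_n=\beta_n$, estimate (4) gives

$$e_{n+1}\le\beta_ne_n+Gs_n^p.$$

Fix $L\ge1$ with $e_0\le LR_0$. Comparison with (7) yields $e_n\le LR_n$ for all $n$ by induction. In particular $(x_n)$ is bounded, and hence so is $(r_n)$. Adding the two identities in (6), we conclude that

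$$\frac{e_n}{L}\le R_n=\frac Gk\,r_ns_n^{p-1}+pG\,s_n^p\longrightarrow0. \qquad\square$$

Theorem 3.2 of [3] is the case $e_0\le R_0$, in which one can take $L=1$. The statement for operator equations [3, Theorem 3.4] follows as it does there.

**Corollary 3.3.** *Let $X$ be $p$-smooth with constant $G$, and let $S:X\to X$ be strongly accretive with constant $k$ and bounded on bounded sets. If $Sx=f$ is solvable, then its solution is unique, and for all $x_0\in X$ and $R_0>0$ it is the norm limit of Algorithm 3.1 applied to $Tx=f+x-Sx$.*

**Proof.** We have $x-Tx=Sx-f$. So the fixed points of $T$ are the solutions of $Sx=f$, and $T$ satisfies the hypotheses of Theorem 3.2. Uniqueness follows from (3). $\square$

**Remark 3.4.** The same identities give a rate. In the proof of Theorem 3.2 put $K=\sup_n\,(Gr_n/k+pGs_n)<\infty$, so that $R_n\le Ks_n^{p-1}$. The convexity of $t\mapsto t^{-1/(p-1)}$ and (7) give

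$$R_{n+1}^{-\frac1{p-1}}-R_n^{-\frac1{p-1}}\ge\frac{R_n-R_{n+1}}{p-1}\,R_n^{-\frac p{p-1}}=Gs_n^pR_n^{-\frac p{p-1}}\ge GK^{-\frac p{p-1}}.$$

Summing, we find $\|x_n-x^*\|\le L^{1/p}K\,(Gn)^{-(p-1)/p}$ for $n\ge1$. For $p=2$ this is the order known in Hilbert spaces from [1, 2]. In view of these papers and [4], we claim no priority for the rate.

## 4. Convergence on convex subsets

If $T$ is a self-map of a convex set $C\subset X$, the iterates are kept in $C$ by cutting off $\alpha_n$ at $1$. Estimate (4) remains valid. The resulting method is Algorithm 4.1 of [3], again with a free $R_0$.

**Algorithm 4.1.** *Run Algorithm 3.1 from $x_0\in C$, with $(S_2)$ replaced by*

$$\alpha_n=\min\Big\{1,\frac{1-\beta_n}{pk\beta_n}\Big\},\qquad
R_{n+1}=\begin{cases}\big(\beta_n+\frac{1-\beta_n}{p}\big)R_n&\text{if }\alpha_n<1,\\[2pt](1-pk\beta_n)R_n+Gr_n^p&\text{if }\alpha_n=1.\end{cases}$$

If $\alpha_n=1$, then $1-pk\beta_n\ge\beta_n$. So the numbers $R_n$ stay positive, and the algorithm is well defined. The next result contains [3, Theorem 4.2].

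**Theorem 4.2.** *Let $X$ be $p$-smooth with constant $G$ and let $C\subset X$ be convex. Let $T:C\to C$ be strongly pseudocontractive with constant $k$ and bounded on bounded sets, and let $T$ have a fixed point $x^*\in C$. Then for all $x_0\in C$ and $R_0>0$ the iterates of Algorithm 4.1 converge in norm to $x^*$.*

**Proof.** Assume again that the algorithm does not stop, and put $\theta_n=1-pk\alpha_n\beta_n$. Then $\theta_n\ge\beta_n>0$ and

$$R_{n+1}=\theta_nR_n+Gs_n^p,\qquad e_{n+1}\le\theta_ne_n+Gs_n^p.$$

The equality is the definition of $R_{n+1}$ if $\alpha_n=1$. If $\alpha_n<1$, the step is one of Algorithm 3.1, so $\theta_n=\beta_n$ and (7) applies. The inequality follows from (4) and $\beta_n<1$. By induction, $e_n\le LR_n$ with $L=\max\{1,e_0/R_0\}$.

Because of the cut-off, (5) now gives $\alpha_n^{p-1}\le k\beta_nR_n/(Gr_n^p)$, that is, $Gs_n^p\le k\alpha_n\beta_nR_n$. Hence

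$$R_n-R_{n+1}=pk\alpha_n\beta_nR_n-Gs_n^p\ge(p-1)Gs_n^p.$$

So $(R_n)$ decreases, $s_n\to0$, and $(x_n)$ and $(r_n)$ are bounded. If $\alpha_n<1$, then (6) holds. If $\alpha_n=1$, then $r_n=s_n$, and (3) gives $e_n\le(s_n/k)^p$. Therefore, for every $n$,

$$e_n\le L\Big(\frac Gk\,r_ns_n^{p-1}+pG\,s_n^p\Big)+\Big(\frac{s_n}{k}\Big)^p,$$

and the right side tends to $0$. $\square$

## 5. Conclusions

Once the one-step estimate (4) is known, the convergence of the adaptive Mann iteration comes down to the two identities (6). The proofs use strong pseudocontractivity only through inequality (2), which compares points with $x^*$. They use the boundedness of $T$ only on the set where $\|x-x^*\|^p\le\max\{R_0,e_0\}$. Theorems 3.2 and 4.2 therefore remain true under these two weaker assumptions.
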